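# The Limits of Convex Networks and the Optimality of Polyhedral Norms for Images with Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much can be gained by learning a convex regularizer for $n\times n$ piecewise-constant images with smooth edges. We consider all regularizers that are convex by composition, including weighted $\ell_1$-norms, convex fields of experts, and input-convex neural networks. At noise levels $\sigma\le 1/n$, we prove that their worst-case squared error is at least $\sigma^2n$, up to logarithmic factors, whenever their size is polynomial and their depth polylogarithmic. This holds for all weights, and for every forward operator that retains a fixed fraction of the data. In denoising, Haar thresholding already achieves this order. A polynomial lower bound persists at higher noise levels. We then show that convexity is not the obstacle: a synthesis norm with polynomially many atoms denoises images with conic edges with error $O(\sigma^2\log n)$, and a tiled version is minimax up to a logarithm for edges of any integer smoothness $\alpha\ge2$.

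## 1. Introduction

We consider the recovery of an image $s\in\mathbb R^d$ from noisy linear measurements $y=Hs+\sigma\xi$ by least squares with a convex regularizer. Such regularizers are now commonly learned from data. Their parameterizations fall into two families.

**(i) Feedforward regularizers.** These apply filters and convex nonlinearities to the image. Examples are convex fields of experts (FoE) [11, 20] and input-convex neural networks (ICNN) [1, 18].

**(ii) Synthesis norms.** These assign to an image the least $\ell_1$-cost of its representation in a dictionary [5, 10].

Unser and Ducotterd [24] proved that synthesis norms and $\ell_\infty$-analysis norms approximate every norm, and that weighted $\ell_1$-norms do not represent every norm. Since the universal forms were hard to train, they implemented the weighted $\ell_1$-form. Its gain over total variation (TV) saturated at about half a decibel, and learning the potentials added almost nothing. They asked how far learning can take the variational approach, and whether the FoE model falls short of it.

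Approximation theory does not answer this question. The size bounds in [24] are exponential in $d$, and a regularizer can imitate the reconstructions of a norm without approximating that norm (Appendix B). The ICNN lower bounds in [2] concern exact representation. Those in [13] rely on extension complexity, so they cannot separate an ICNN from a synthesis norm, which is itself a small linear program. The statistical barriers in [4] concern random designs and signals with independent entries.

For images with edges, curvelets are nearly optimal at smoothness $C^2$ [3], and limitations of their variants at higher smoothness are known [21]. The estimators that exploit higher smoothness use a combinatorial search over local geometries [6, 7, 8].

Our contribution has two parts.

1. We prove lower bounds on the reconstruction error of feedforward convex regularizers that hold for all filters and potentials. At low noise, they are sharp up to logarithms. To our knowledge, they are the first bounds of this kind for FoE or ICNN regularizers on a class of images.
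2. We construct a synthesis norm of polynomial size that beats these bounds by a power of $n$ and is nearly minimax.

Section 2 defines the regularizers and the images, and Section 3 states the results. Section 4 proves the lower bounds by combining a comparison inequality for convex networks with an uncertainty principle for digitized rings. Section 5 constructs the dictionary.

## 2. Problem Formulation

### 2.1. Variational Reconstruction

Let $d=n^2$, where $n$ is a power of two. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms. The noise $\xi$ is standard Gaussian, and $H$ has operator norm at most one. The reconstruction is any measurable selection

$$
\hat s\in\arg\min_{v\in\mathbb R^d}\ \tfrac12|y-Hv|^2+g(v),
$$

with the regularization strength absorbed in $g$. Its risk on a class $\mathcal C$ is

$$
\mathcal R_\sigma(g,H,\mathcal C)=\sup_{s\in\mathcal C}\mathbb E|\hat s-s|^2 .
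$$

The risk is infinite by convention if minimizers fail to exist with positive probability.

We measure the amount of data by $q(H)=\|H\|_*/d$. This equals $1$ for denoising. If $H$ samples an orthonormal transform, as in inpainting or Cartesian MRI, it is the sampled fraction.

The three polyhedral forms of [24] are

$$
\|Ws\|_{\ell_1},\qquad \|F^{\mathsf T}s\|_{\ell_\infty},\qquad \|s\|_{1,G}=\min\{\|z\|_{\ell_1}:s=Gz\}.
$$

### 2.2. Convex Networks

The following definition formalizes the usual composition rule for convex functions [12].

**Definition 2.1.** A *convex network* of size $N$ and arity $k$ is a function $g(s)=\langle w_0,s\rangle+\sum_{j=1}^Nc_jh_j(s)$ with $c_j\ge0$ and

$$
h_j(s)=\Phi_j\Big(W_js+\sum_{i<j}h_i(s)\,a_{ji}\Big),\qquad W_j\in\mathbb R^{k\times d},\quad a_{ji}\in\mathbb R^k_{\ge0}.
$$

Each $\Phi_j:\mathbb R^k\to\mathbb R$ is convex, and is nondecreasing in every coordinate in which some $a_{ji}$ is nonzero. The level of unit $j$ is $l_j=1+\max\{l_i:a_{ji}\ne0\}$, with $\max\emptyset=0$. The depth is $L=\max_jl_j$, and the *complexity* is

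$$
\Gamma=L^2(k+\log N).
$$

A FoE with arbitrary convex potentials has $k=L=1$. This covers the three models trained in [24]. Isotropic TV and multivariate FoE [9] with convex potentials have $L=1$ and small $k$. An ICNN, with any skip connections, has $k=1$. Max-pooling is a binary tree of units with $k=2$. We impose no locality, invariance, or bound on the weights.

### 2.3. Piecewise-Constant Images

A scene is a function $f$ on $[0,1]^2$. Each pixel records the mean of $f$ over a sensor, which is a square of side $\vartheta/n$ concentric with the pixel. The fill factor $\vartheta\in(0,1)$ is arbitrary but fixed.

**Definition 2.2.** Fix integers $\alpha,K\ge2$ and a number $B\ge100$. The class $\mathcal C^\alpha\subset\mathbb R^d$ consists of the images of the scenes

$$
f=\Lambda(\operatorname{sgn}\phi_1,\dots,\operatorname{sgn}\phi_K),\qquad \Lambda:\{-1,1\}^K\to[-1,1],
$$

where $\operatorname{sgn}0=1$. Each $\phi_i$ is $C^\alpha$, has all partial derivatives of order at most $\alpha$ bounded by $B$, and satisfies $|\nabla\phi_i|\ge1/B$ wherever $|\phi_i|\le1/B$. The class $\mathcal P$ of *phantoms* is the subclass in which the $\phi_i$ are polynomials of degree at most two.

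These classes allow corners, junctions, occlusions, and thin structures. We have $\mathcal P\subset\mathcal C^\alpha$ for every $\alpha$.

Throughout, $c$ and $C$ denote positive constants that depend only on the fixed parameters, and $n$ exceeds such a constant. They never depend on $n$, $\sigma$, $H$, or $g$.

## 3. What Learned Convex Regularizers Can Achieve

### 3.1. Limits of Convex Networks

In our main result, the regularizer may depend on the image class, the noise level, and the forward operator.

**Theorem 3.1 (Barrier for convex networks).** Let $0<\sigma\le1/n$. For every $H$ and every convex network $g$ of complexity $\Gamma$,

$$
\mathcal R_\sigma(g,H,\mathcal P)\ \ge\ c\,q(H)^2\,\frac{\sigma^2n}{\Gamma}.
$$

If $g(s)=\|Ws\|_{\ell_1}$, then the bound holds with $\Gamma=1$, whatever the number of rows of $W$.

A phantom has a bounded number of parameters and $O(n)$ edge pixels. The theorem says that a convex network pays for the pixels. The next result treats higher noise levels and the $\ell_\infty$-form.

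**Theorem 3.2 (Higher noise levels).** Let $g$ be a convex network of complexity $\Gamma$, or a weighted $\ell_1$-penalty with $\Gamma=1$.

1. If $\sigma\le n^{-1/2}$, then $\mathcal R_\sigma(g,I,\mathcal P)\ge c\,\sigma^2n^{1/3}/\Gamma$.
2. If $\sigma\le1$ and $g$ is a seminorm, then $\mathcal R_\sigma(g,I,\mathcal P)+\mathcal R_0(g,I,\mathcal P)\ge c\,\sigma^2n^{1/3}/\Gamma$.
3. If $\sigma\le n^{-1/2}$ and $g(s)=\|F^{\mathsf T}s\|_{\ell_\infty}$ with $F\in\mathbb R^{d\times N}$, then $\mathcal R_\sigma(g,I,\mathcal P)\ge c\,\sigma^2n^2/\log(2N)$.

In Item 2, $\mathcal R_0$ is the distortion that the same denoiser inflicts on clean images.

### 3.2. Optimality of Synthesis Norms

**Theorem 3.3 (Minimax dictionaries).**

1. Let $n^{1-\alpha}\le\sigma\le1$ and $D=(n^3/\sigma^2)^{1/(2\alpha+1)}$. There is a dictionary $G$ with at most $n^C$ atoms such that $g=\sigma\|\cdot\|_{1,G}$ satisfies
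$$
\mathcal R_\sigma(g,I,\mathcal C^\alpha)\le C\sigma^2D\log n .
$$
Every denoiser, variational or not, has risk at least $c\,\sigma^2D$ on $\mathcal C^\alpha$.
2. Fix $\tau>0$. There is a single dictionary with at most $n^C$ atoms such that $\mathcal R_\sigma(\sigma\|\cdot\|_{1,G},I,\mathcal P)\le C\sigma^2\log n$ for all $\sigma\in[n^{-\tau},1]$.
3. For every $\sigma>0$, a multiple of the $\ell_1$-norm of the Haar coefficients has denoising risk at most $C\sigma^2n\log n$ on $\mathcal C^\alpha$.

In each case, $\mathcal R_0$ obeys the same upper bound.

Item 3 is classical, and TV satisfies a similar bound [15]. It shows that Theorem 3.1 is sharp for denoising. For phantoms at $\sigma=1/n$, the best achievable risks are therefore as follows, up to logarithmic factors.

| Regularizer | Risk divided by $\sigma^2$ |
|---|---|
| None | $n^2$ |
| $\ell_\infty$-analysis, polynomial size | $n^2$ |
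| Weighted $\ell_1$, any size | $n$ |
| FoE or ICNN, polynomial size and polylogarithmic depth | $n$ |
| Synthesis norm, polynomial size | $1$ |

To match the synthesis norm, a network of fixed depth and arity needs $\exp(cn/\log n)$ units. At the same noise level, the networks in the table miss the minimax risk on $\mathcal C^\alpha$ by a power of $n$ for every $\alpha\ge3$, since $D=n^{5/(2\alpha+1)}$.

## 4. Supporting Theory

### 4.1. A Comparison Inequality for Convex Networks

The centered zonoid [16] of a bounded random vector $X$ with mean $\bar X$ is

$$
\mathcal Z(X)=\{\mathbb E[w\,(X-\bar X)]:\ w\text{ a random variable with }0\le w\le1\}.
$$

It is compact and convex, with support function $u\mapsto\frac12\mathbb E|\langle u,X-\bar X\rangle|$.

Jensen's inequality controls every convex function on $\bar X+\mathcal Z(X)$. For a convex network, it suffices to test membership in the zonoid through $N$ linear maps of rank at most $k$.

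**Lemma 4.1.** Let $g$ be a convex network. There are a vector $p$ and matrices $M_1,\dots,M_N\in\mathbb R^{k\times d}$, depending only on the network and on $\bar X$, with the following property. If $LM_jv\in M_j\mathcal Z(X)$ for all $j$, then

$$
g(\bar X+v)\le\mathbb Eg(X)+\langle p,v\rangle .
$$

*Proof.* Translations can be absorbed in the $\Phi_j$, so we assume that $\bar X=0$. We first construct, by induction, decompositions

$$
h_j(s)=h_j(0)+\langle p_j,s\rangle+\tilde h_j(s),\qquad\tilde h_j\ge0 .
$$

Given these for $i<j$, the argument of $\Phi_j$ is $z_j+M_js+\zeta_j(s)$, where $z_j$ is constant and

$$
M_j=W_j+\sum_{i<j}a_{ji}p_i^{\mathsf T},\qquad \zeta_j(s)=\sum_{i<j}\tilde h_i(s)\,a_{ji}\ge0 .
$$

Choose $q_j\in\partial\Phi_j(z_j)$, and set $p_j=M_j^{\mathsf T}q_j$ and

$$
\Psi_j(a,\zeta)=\Phi_j(z_j+a+\zeta)-\Phi_j(z_j)-\langle q_j,a\rangle .
$$

The function $\Psi_j$ is jointly convex and vanishes at the origin. It is nondecreasing in each coordinate of $\zeta$ in which $\zeta_j$ can be nonzero. Hence $\tilde h_j(s)=\Psi_j(M_js,\zeta_j(s))\ge\Psi_j(M_js,0)\ge0$.

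Next we prove, again by induction, that

$$
\tilde h_j(v)\le\frac{l_j}{L}\,\mathbb E\tilde h_j(X).\tag{4.1}
$$

By hypothesis, $LM_jv=\mathbb E[wM_jX]$ for some $0\le w\le1$, which may depend on $j$. Let $\mu=(l_j-1+w)/L$, so that $0\le\mu\le l_j/L\le1$. Since $\mathbb EX=0$, and by the induction hypothesis,

$$
M_jv=\mathbb E[\mu M_jX],\qquad \zeta_j(v)\le\frac{l_j-1}{L}\,\mathbb E\zeta_j(X)\le\mathbb E[\mu\,\zeta_j(X)].
$$

We use monotonicity and then Jensen's inequality, with the missing mass $1-\mathbb E\mu$ placed at the origin:

$$
\tilde h_j(v)\le\Psi_j\big(\mathbb E[\mu M_jX],\,\mathbb E[\mu\,\zeta_j(X)]\big)\le\mathbb E[\mu\,\tilde h_j(X)].
$$

This gives (4.1). Summing with the weights $c_j$ proves the lemma, with $p=w_0+\sum_jc_jp_j$. ∎

### 4.2. From Ellipsoids to Risk

Let $x_\theta$ be a bounded random image, with $A^2=\mathbb E|x_\theta|^2$. We reconstruct $X=\varepsilon x_\theta$, where $\varepsilon$ is an independent uniform sign, and denote the result by $\hat X=X+e$. Let $r^2<\infty$ bound the risk at all the images $\pm x_\theta$. The *mean reconstruction*

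$$
m_\theta=\mathbb E[\varepsilon\hat X\mid\theta]
$$

satisfies $|m_\theta-x_\theta|\le r$.

The variable $g(\hat X)$ is integrable, because it lies between an affine function of $\hat X$ and $g(0)+|y|^2/2$. If $g$ is even, then Jensen's inequality gives $\mathbb Eg(m_\theta)\le\mathbb Eg(\hat X)$.

**Lemma 4.2.** Let $g:\mathbb R^d\to\mathbb R$ be convex, and let $x_0$ be either $0$ or $\mathbb E\hat X$. If a square-integrable random vector $V$ satisfies $\mathbb Eg(x_0+V)\le\mathbb Eg(\hat X)$, then

$$
\sigma\,\mathbb E\langle\xi,HV\rangle\le r\big(A+\sigma\sqrt d+(\mathbb E|V|^2)^{1/2}\big).
$$

*Proof.* Optimality gives $P=H^{\mathsf T}(\sigma\xi-He)\in\partial g(\hat X)$. The subgradient inequality and the hypothesis imply that

$$
\mathbb E\langle P,V\rangle\le\mathbb E\langle P,\hat X-x_0\rangle
=\sigma\mathbb E\langle H^{\mathsf T}\xi,e\rangle-\mathbb E\langle He,HX\rangle-\mathbb E|H(e-x_0)|^2 .
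$$

Here we used that $\xi$ is independent of $X$, and that $x_0$ is $0$ or $\mathbb Ee$. The right-hand side is at most $r\sigma\sqrt d+rA$. Finally, $\mathbb E\langle He,HV\rangle\le r(\mathbb E|V|^2)^{1/2}$. ∎

**Proposition 4.3.** Suppose that $\Sigma\in\mathbb R^{d\times d}$ satisfies

$$
|\Sigma^{\mathsf T}u|\le\mathbb E|\langle u,m_\theta\rangle|\qquad\text{for all }u\in\mathbb R^d.\tag{4.2}
$$

If $g$ is a convex network, then

$$
\sigma\|H\Sigma\|_*\le C\sqrt\Gamma\;r\,(A+r+\sigma\sqrt d).\tag{4.3}
$$

The term $\sigma\sqrt d$ can be omitted if $H=I$, $g$ is a seminorm, $r^2$ also bounds the noise-free risk, and (4.2) holds with $m_\theta=\operatorname{prox}_g(x_\theta)$. For weighted $\ell_1$-penalties, both statements hold with $\Gamma=1$.

*Proof.* By appending zero rows, we may assume that $H$ has at least $d$ rows. The singular-value decomposition of $H\Sigma$ provides a matrix $O$ with $OO^{\mathsf T}=I_d$ such that $H\Sigma O$ is positive semidefinite with trace $\|H\Sigma\|_*$. Put $S=\Sigma O$. Applying (4.2) to the canonical basis gives $\|S\|_F\le A+r$.

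Let $X'=\mathbb E[\hat X\mid\varepsilon,\theta]$ and $\bar X=\mathbb E\hat X$. Then $X'$ is bounded, and $m_\theta=\mathbb E[\varepsilon(X'-\bar X)\mid\theta]$. By (4.2) and a comparison of support functions, $\mathcal Z(X')$ contains $\frac12Sv$ whenever $|v|\le1$.

Apply Lemma 4.1 to $X'$. Let $\Pi_j$ be the orthogonal projector onto the row space of $M_jS$, which has dimension at most $k$. Define

$$
t=\sqrt k+\sqrt{2\log(12N)},\qquad \mathcal E=\{\max_j|\Pi_j\xi|\le t\},\qquad V=\frac{S\xi\,\mathbf 1_{\mathcal E}}{2Lt}.
$$

Gaussian concentration gives $\mathbb P(\mathcal E^c)\le1/12$. Moreover,

$$
LM_jV=M_jS\Pi_j\xi\,\mathbf 1_{\mathcal E}/(2t)\in M_j\mathcal Z(X').
$$

Since $\mathbb EV=0$ by symmetry, we obtain

$$
\mathbb Eg(\bar X+V)\le\mathbb Eg(X')\le\mathbb Eg(\hat X).
$$

The nonnegative quadratic form $Q=\langle\xi,HS\xi\rangle$ satisfies $\mathbb EQ=\|H\Sigma\|_*$ and $\mathbb EQ^2\le3(\mathbb EQ)^2$. By Cauchy–Schwarz, $\mathbb E[Q\mathbf 1_{\mathcal E}]\ge\frac12\mathbb EQ$. Lemma 4.2 now yields (4.3), because $Lt\le C\sqrt\Gamma$.

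For a weighted $\ell_1$-penalty, we take $V=S\xi$ and $x_0=0$. Each row $u$ of $W$ satisfies $\mathbb E|\langle u,V\rangle|\le\mathbb E|\langle u,m_\theta\rangle|$. Thus $\mathbb Eg(V)\le\mathbb Eg(m_\theta)$, and Lemma 4.2 applies.

For the seminorm variant, we perform the same constructions with $X'=\varepsilon\operatorname{prox}_g(x_\theta)$, which has mean zero. Homogeneity gives

$$
\mathbb Eg(V)\le\mathbb Eg(m_\theta)=\mathbb E\langle x_\theta-m_\theta,m_\theta\rangle\le r(A+r).
$$

Every subgradient of a seminorm is also a subgradient at the origin, so $g(V)\ge\langle\sigma\xi-e,V\rangle$. Hence $\sigma\mathbb E\langle\xi,V\rangle\le2r(A+r)$, which replaces Lemma 4.2. ∎

### 4.3. An Uncertainty Principle for Digitized Rings

In this subsection, lengths are measured in pixels, and the pixel centers are $p\in\{0,\dots,n-1\}^2$. Let $\theta=(z,\rho)$ be uniform on $[-3n,4n]^2\times[n,2n]$. Let $x_\theta$ be the image of the indicator of the ring

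$$
\{x:\ \rho-\tfrac14\le|x-z|\le\rho+\tfrac14\}.
$$

Then $\pm x_\theta\in\mathcal P$ and $|x_\theta|^2\le Cn$. A ring whose center lies outside the stated square meets no sensor.

Put $\kappa_\rho(\omega)=\cos(\rho|\omega|-\pi/4)$. For a real square-integrable function $F$ of $\theta$, extended by zero in $z$, define

$$
\widetilde F(\omega)=\frac1n\int_n^{2n}\!\!\int_{\mathbb R^2}F(z,\rho)\,\kappa_\rho(\omega)\,e^{-i\omega\cdot z}\,dz\,d\rho,\qquad\omega\in\mathbb R^2 .
$$

Jensen's inequality and Plancherel's theorem give

$$
\int|\widetilde F|^2\le Cn^2\,\mathbb EF^2.\tag{4.4}
$$

We evaluate this transform on the filter response $F_u(\theta)=\langle u,x_\theta\rangle$. The Fourier transform of the centered ring is $2\pi\int_{\rho-1/4}^{\rho+1/4}J_0(t|\omega|)\,t\,dt$. By the asymptotics of the Bessel function $J_0$, it equals

$$
4\sqrt{2\pi\rho}\;|\omega|^{-3/2}\sin(|\omega|/4)\,\kappa_\rho(\omega)+O(\rho^{-1/2}),
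$$

locally uniformly in $\omega\ne0$. The sensor multiplies it by $\prod_{i=1}^2\frac{\sin(\vartheta\omega_i/2)}{\vartheta\omega_i/2}$. This factor and $\sin(|\omega|/4)$ are positive on

$$
U=\{\omega:\ 0<|\omega|<4\pi,\ |\omega_1|,|\omega_2|<2\pi/\vartheta\}.
$$

The average of $\kappa_\rho^2$ over $\rho$ tends to $1/2$. Writing $\hat u(\omega)=\sum_pu_pe^{-i\omega\cdot p}$, we conclude that

$$
\widetilde F_u(\omega)=\sqrt n\,\beta_n(\omega)\,\hat u(\omega),\qquad c\le\beta_n\le C,\tag{4.5}
$$

on each fixed compact subset of $U$, where $\beta_n$ does not depend on $u$.

We also need a classical stationary-phase estimate ([17]; [22, Ch. VIII]). Let $\chi$ be smooth and compactly supported. Let $\psi$ be a smooth real phase whose Hessian has rank at least $j$ on the support of $\chi$. Then

$$
\sup_{x\in\mathbb R^2}\Big|\int\chi(\omega)\,e^{i(\lambda\psi(\omega)+x\cdot\omega)}\,d\omega\Big|\le C|\lambda|^{-j/2}.\tag{4.6}
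$$

The constant is uniform over smooth compact families of such phases.

The next lemma says that no filter has a substantially smaller mean response to rings than a single pixel has. The reason is aliasing: a digital filter responds to the same lattice frequency in two different directions, and it cannot be adapted to both.

**Lemma 4.4.** There is $c_0>0$ such that, if $\mathbb E|m_\theta-x_\theta|^2\le c_0/n$, then

$$
\mathbb E|\langle u,m_\theta\rangle|\ge c\,|u|/n\qquad\text{for all }u\in\mathbb R^d .
$$

*Proof.* Every class in $\mathbb R^2/2\pi\mathbb Z^2$ has four representatives in $[-2\pi,2\pi]^2$ that form a square. Two of them are linearly independent, and these lie in $U$. By compactness, there are finitely many smooth compactly supported functions $\chi_j\ge0$ and vectors $\nu_j\in2\pi\mathbb Z^2$, independent of $n$, with two properties:

- The sets $\{\chi_j\ge1\}$ cover $\mathbb R^2/2\pi\mathbb Z^2$.
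- On the support of $\chi_j$, the vectors $\omega$ and $\omega+\nu_j$ lie in $U$ and are linearly independent.

Consider the quadratic form

$$
\mathcal B(F)=\operatorname{Re}\sum_j\int\chi_j(\omega)\,\widetilde F(\omega)\,\overline{\widetilde F(\omega+\nu_j)}\,d\omega .
$$

*Upper bound.* We expand the two transforms. Up to a factor of modulus one, the kernel that couples $(z,\rho)$ with $(z',\rho')$ in the $j$th term is

$$
\int\chi_j(\omega)\,\kappa_\rho(\omega)\,\kappa_{\rho'}(\omega+\nu_j)\,e^{i\omega\cdot(z'-z)}\,d\omega .
$$

It is a combination of four integrals of the form (4.6), with $\lambda=n$ and $\psi=\pm t|\omega|\pm t'|\omega+\nu_j|$ for some $t,t'\in[1,2]$.

The Hessian of $|\omega|$ is $|\omega|^{-1}$ times the projector onto $\omega^\perp$. Consequently,

$$
|\det\nabla^2\psi|=\frac{tt'\,\sin^2\angle(\omega,\omega+\nu_j)}{|\omega|\,|\omega+\nu_j|}\ge c .
$$

The kernel is therefore bounded by $C/n$. Since $z$ ranges over an area of $49n^2$, this gives

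$$
\mathcal B(F)\le Cn^3\,(\mathbb E|F|)^2.\tag{4.7}
$$

*Lower bound.* We have $\hat u(\omega+\nu_j)=\hat u(\omega)$. Thus (4.5) and Parseval's identity give $\mathcal B(F_u)\ge cn|u|^2$. They also bound the $L^2$-norm of $\widetilde F_u$ on the relevant compact sets by $C\sqrt n\,|u|$.

Let $F=\langle u,m_\theta\rangle$. By (4.4), the $L^2$-norm of $\widetilde F-\widetilde F_u$ is at most $C\sqrt{c_0n}\,|u|$. If $c_0$ is small, Cauchy–Schwarz gives $\mathcal B(F)\ge cn|u|^2$. Comparison with (4.7) completes the proof. ∎

For larger reconstruction errors, we use only the frequencies $1\le|\omega|\le2$, so that aliasing plays no role. Fix a nonzero smooth radial function $\chi\ge0$ supported in this annulus, and define the real test image

$$
Y_\theta[p]=\sqrt n\int\chi(\omega)\,\kappa_\rho(\omega)\,e^{i\omega\cdot(p-z)}\,d\omega .
$$

**Lemma 4.5.** The test images have the following properties.

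1. For every square-integrable $F$, we have $|\mathbb E[FY_\theta]|^2\le Cn^{-1}\mathbb EF^2$.
2. If $\mathbb E|F|\le a$ and $|F|\le Cn^2a$, then $|\mathbb E[FY_\theta]|\le Cn^{1/3}a$.
3. There is $c_1>0$ such that $\mathbb E[\mathbf 1_{\mathcal G}\langle m_\theta,Y_\theta\rangle]\ge cn$ whenever $\mathbb E|m_\theta-x_\theta|^2\le c_1n$ and $\mathbb P(\mathcal G^c)\le c_1$.

*Proof.* The $p$th entry of $\mathbb E[FY_\theta]$ is

$$
\frac{\sqrt n}{49n^2}\int\chi(\omega)\,\widetilde F(\omega)\,e^{i\omega\cdot p}\,d\omega .\tag{4.8}
$$

Bessel's inequality gives $|\mathbb E[FY_\theta]|^2\le Cn^{-3}\int\chi^2|\widetilde F|^2$. Item 1 then follows from (4.4).

For Item 2, we use the splitting familiar from the Tomas–Stein and Strichartz estimates [22]. Expand $\int\chi^2|\widetilde F|^2$ as an average over two radii $\rho,\rho'$, and let $t=n^{2/3}$.

By Plancherel's theorem, the pairs with $|\rho-\rho'|\le t$ contribute at most $C(t/n)\,n^2\,\mathbb EF^2$. For the other pairs, we apply (4.6) with $\psi=|\omega|$, $j=1$, and $\lambda=\pm\rho\pm\rho'$. They contribute at most $Ct^{-1/2}n^4(\mathbb E|F|)^2$. Since $\mathbb EF^2\le Cn^2a^2$, we get

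$$
|\mathbb E[FY_\theta]|^2\le C(t+nt^{-1/2})\,a^2\le Cn^{2/3}a^2 .
$$

For Item 3, we insert $F=x_\theta[p]$ in (4.8), use (4.5), and sum over $p$. This yields $\mathbb E\langle x_\theta,Y_\theta\rangle=\frac n{49}\int\chi\beta_n\ge cn$. Bessel's inequality also gives $|Y_\theta|^2\le Cn$. Restricting to $\mathcal G$ and replacing $x_\theta$ by $m_\theta$ therefore cost at most $C(c_1+\sqrt{c_1})\,n$. ∎

### 4.4. Proofs of the Lower Bounds

We use the rings of Section 4.3, for which $A\le C\sqrt n$. We let $r^2$ be the risk to be bounded, which we may assume finite.

*Proof of Theorem 3.1.* If $r^2>c_0/n$, then $r^2>c_0\sigma^2n$ and there is nothing to prove. Otherwise, Lemma 4.4 shows that (4.2) holds with $\Sigma=(c/n)I$. In that case $\|H\Sigma\|_*=c\,q(H)\,n$ and $A+r+\sigma\sqrt d\le C\sqrt n$. Inequality (4.3) becomes $r\ge c\,q(H)\,\sigma\sqrt{n/\Gamma}$. ∎

*Proof of Theorem 3.2.* For Item 2, we take $r^2=\mathcal R_\sigma+\mathcal R_0$ and $m_\theta=\operatorname{prox}_g(x_\theta)$. All three claims are immediate if $r^2>c_1n$, so we assume the contrary.

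*Items 1 and 2.* The functions $\langle u,m_\theta\rangle$ form a subspace of $L^1$ of dimension at most $d$. By Auerbach's lemma, it has a basis $(F_i)$ of unit vectors whose coordinate functionals have norm one. Every element $F$ of the subspace thus satisfies $|F|\le(\mathbb E|F|)\sum_i|F_i|$.

Let $\mathcal G=\{\sum_i|F_i|\le d/c_1\}$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le c_1$. Set

$$
\Sigma=c\,n^{-1/3}\,\mathbb E[\mathbf 1_{\mathcal G}\,m_\theta Y_\theta^{\mathsf T}].
$$

Item 2 of Lemma 4.5, applied to $\mathbf 1_{\mathcal G}\langle u,m_\theta\rangle$ with $a=\mathbb E|\langle u,m_\theta\rangle|$, gives (4.2). Item 3 of that lemma gives $\|\Sigma\|_*\ge\operatorname{tr}\Sigma\ge cn^{2/3}$. In both cases, Proposition 4.3 yields $\sigma n^{2/3}\le C\sqrt\Gamma\,r\sqrt n$, as required.

*Item 3.* Let $f_1,\dots,f_N$ be the columns of the analysis matrix, and set

$$
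\mathcal G=\{g(m_\theta)\le\mathbb Eg(m_\theta)/c_1\},\qquad \Sigma=c\sqrt n\;\mathbb E[\mathbf 1_{\mathcal G}\,m_\theta Y_\theta^{\mathsf T}].
$$

For small $c$, Item 1 of Lemma 4.5 gives $|\Sigma^{\mathsf T}f_i|\le\mathbb Eg(m_\theta)$ for all $i$, as well as $\|\Sigma\|_F\le A+r$. Item 3 of that lemma gives $\operatorname{tr}\Sigma\ge cn^{3/2}$.

By the Gaussian maximal inequality, $V=\Sigma\xi/\sqrt{2\log(2N)}$ satisfies $\mathbb Eg(V)\le\mathbb Eg(m_\theta)\le\mathbb Eg(\hat X)$. Lemma 4.2 with $x_0=0$ then gives $\sigma n^{3/2}\le C\sqrt{\log(2N)}\;r\sqrt n$. ∎

## 5. A Minimax Polyhedral Architecture

### 5.1. Calibration of the Atoms

Our dictionary will be highly coherent, so the lengths of its atoms matter. We choose them by a concave maximization that gives the same Gaussian area to all facets of the dual ball. This is a discrete Gaussian Minkowski problem, and the variational method is the standard one for such problems [14].

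Let $a_1,\dots,a_N$ be unit vectors that span a Euclidean space with standard Gaussian measure $\gamma$. For $0<\kappa\le1$, put $\epsilon=(\kappa/(4N))^2$ and

$$
Z_b=\{p:|\langle a_i,p\rangle|\le b_i\text{ for all }i\},\qquad J(b)=\log\gamma(Z_b)-\epsilon\sum_ib_i .
$$

**Proposition 5.1.** The function $J$ has a maximizer $b\in(0,\infty)^N$. Let $G=[a_1/b_1\ \cdots\ a_N/b_N]$, and let $T$ be the proximal operator of $\sigma\|\cdot\|_{1,G}$. Then $\mathbb E|T(\sigma\xi)|^2\le2\kappa\sigma^2$ and, for every $s$,

$$
\mathbb E|T(s+\sigma\xi)-s|^2\le8\min_{i,\ t\in\mathbb R}|s-ta_i|^2+C\sigma^2\log(2N/\kappa).
$$

Both bounds also hold with $\xi$ replaced by $0$.

*Proof.* The continuous function $J$ tends to $-\infty$ when a coordinate tends to $0$ or to $\infty$, so it has a maximizer $b$. Comparison with the vector whose entries all equal $\sqrt{2\log(1/\epsilon)}$ gives

$$
\gamma(Z_b)\ge e^{J(b)}\ge(1-N\epsilon)\,e^{-N\epsilon\sqrt{2\log(1/\epsilon)}}\ge1-2N\sqrt\epsilon=1-\kappa/2 .
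$$

Fix $i$. Let $\gamma'$ be the standard Gaussian measure on $a_i^\perp$, and let $S_t=\{z\in a_i^\perp:z+ta_i\in Z_b\}$. Decreasing $b_i$ by $h$ cannot increase $J$. Therefore,

$$
\frac{2}{\sqrt{2\pi}}\int_{b_i-h}^{b_i}e^{-t^2/2}\,\gamma'(S_t)\,dt\ge(1-e^{-\epsilon h})\,\gamma(Z_b).
$$

Since $Z_b$ is closed, Fatou's lemma gives $\limsup_{t\to b_i}\gamma'(S_t)\le\gamma'(S_{b_i})$. Dividing by $h$ and letting $h\to0$, we obtain

$$
e^{-b_i^2/2}\,\gamma'(S_{b_i})\ge\epsilon/2 .
$$

Talagrand's transportation inequality [23] implies that $\mathbb E\operatorname{dist}(\xi,E)^2\le2\log(1/\gamma(E))$ for every closed set $E$. We apply it to $Z_b$ and, within $a_i^\perp$, to $S_{b_i}$. For the facet $E_i=b_ia_i+S_{b_i}$, this gives

$$
\mathbb E\operatorname{dist}(\xi,Z_b)^2\le2\kappa,\qquad \mathbb E\operatorname{dist}(\xi,E_i)^2\le1+2\log(2/\epsilon).\tag{5.1}
$$

We conclude with the usual bound on the denoising error by the distance to a subdifferential [19]. The set $Z_b$ is the dual unit ball of $\|\cdot\|_{1,G}$. Hence $|T(\sigma\xi)|=\sigma\operatorname{dist}(\xi,Z_b)$.

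For $t\ge0$, every $p\in E_i$ is a subgradient of the norm at $ta_i$, so that $T(ta_i+\sigma p)=ta_i$. Since $T$ is nonexpansive,

$$
|T(s+\sigma\xi)-s|\le2|s-ta_i|+\sigma\operatorname{dist}(\xi,E_i).
$$

Negative $t$ is handled by symmetry, and (5.1) gives the claim. The noise-free bounds follow from $T(0)=0$ and $\operatorname{dist}(0,E_i)\le\mathbb E\operatorname{dist}(\xi,E_i)$. ∎

### 5.2. A Dictionary of Local Edges

Our atoms are local polynomial edge patterns in the style of wedgelets and surflets [6, 7]. Calibration allows $\ell_1$-minimization to replace the combinatorial search.

*Proof of the upper bounds in Theorem 3.3.* We start with a geometric estimate. For every axis-parallel square $Q\subset[0,1]^2$ of side $\ell$ and every $\eta>0$,

$$
\operatorname{area}\{x\in Q:|\phi_i(x)|\le\eta\}\le C\eta\ell.\tag{5.2}
$$

This is trivial if $\eta>1/B$. Otherwise, split $Q$ into a bounded number of squares of side at most $1/(8B^2)$. On each one that meets the set, some first partial derivative of $\phi_i$ has modulus at least $1/(4B)$ throughout. Fubini's theorem then gives (5.2).

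A dyadic square of side $\ell$ that meets $\{\phi_i=0\}$ lies in $\{|\phi_i|\le2B\ell\}$. By (5.2), applied to the unit square, there are at most $C/\ell$ such squares.

*Blocks.* Partition the image into dyadic tiles of side $\ell\in[1/n,1]$. Then $\mathbb R^d$ is an orthogonal sum of at most $d$ nontrivial blocks of two types:

- for each tile, the zero-mean images supported on it;
- the lines spanned by the Haar vectors that are constant on every tile.

Summing the preceding count over the dyadic scales shows that an image in $\mathcal C^\alpha$ has nonzero components in at most $C/\ell$ blocks.

*Atoms.* Let $\delta=\sigma/n^2$. A template on a tile is the image of a scene $\Lambda(\operatorname{sgn}P_1,\dots,\operatorname{sgn}P_K)$. Here $\Lambda$ takes values in $\delta\mathbb Z\cap[-1,1]$. The $P_i$ are polynomials of degree less than $\alpha$, expanded about the center of the tile, with coefficients in $\delta\mathbb Z\cap[-B,B]$. There are at most $n^C$ templates.

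The atoms of a tile block are an orthonormal basis of the block, together with the normalized nonzero projections of the templates onto it. A Haar block has one atom. We calibrate each block by Proposition 5.1 with $\kappa=1/d$, and let $G$ be the union of the resulting dictionaries. The norm $\|\cdot\|_{1,G}$ is the sum of the block norms, so the denoiser acts on each block separately.

*Approximation.* On a tile, replace each $\phi_i$ by its Taylor polynomial with rounded coefficients. The error is at most $\eta=C(\ell^\alpha+\delta)$, and the scene changes only where some $|\phi_i|\le\eta$.

By (5.2) applied to a sensor, each pixel changes by at most $Cn\eta$. By (5.2) applied to the tile, the absolute changes sum to at most $Cn^2\eta\ell$. After rounding $\Lambda$, the squared distance to a template is therefore at most

$$
C(n^3\ell\eta^2+n^2\delta^2)\le C(n^3\ell^{2\alpha+1}+\sigma^2).
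$$

*Risk.* The blocks in which the image vanishes contribute at most $2\sigma^2$ in total. Summing Proposition 5.1 over the others gives

$$
\mathcal R_\sigma+\mathcal R_0\le\frac C\ell\big(n^3\ell^{2\alpha+1}+\sigma^2\log n\big).
$$

For Item 1, the range of $\sigma$ ensures that $1\le D\le n$, and we choose a dyadic $\ell\in[1/D,2/D)$.

For Item 2, we take $\ell=1$, quadratic polynomials $P_i$, and $\delta=n^{-\tau-2}$. There is then no Taylor remainder, so $\eta=C\delta$ and the approximation error is at most $C\sigma^2$.

For Item 3, we take $\ell=1/n$. Only Haar blocks remain, and there is no approximation error. ∎

The minimax lower bound is proved in Appendix A.

### 5.3. Discussion

On the classes considered here, the FoE model falls short of what convex regularization can achieve, as Unser and Ducotterd anticipated. Learned potentials, small channel groups, and moderate depth do not close the gap. The synthesis norm escapes Lemma 4.1 because it is defined by a minimization over many auxiliary variables.

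The results have several limitations.

- The sharp order $n$ is proved only for $\sigma\le1/n$ and relies on aliasing. We do not know the best exponent at higher noise levels.
- The lower bounds are worst-case statements, witnessed by thin curved lines. They do not predict PSNR values on natural images.
- The factor $L^2$ leaves open whether networks of polynomial depth can do better. Infimal convolutions and nonconvex potentials are not covered.
- The dictionary guarantees concern denoising. The dictionary is not shift-invariant, and its size, although polynomial, has a large exponent.

## Appendix A: The Minimax Lower Bound

We use the standard hypercube argument. Choose a dyadic $\ell\in[1/D,2/D)$, and a smooth function $\psi$ that is positive on $(0,1)$ and zero elsewhere. Let $h$ be the ordinate of a row of pixel centers. For $\beta\in\{0,1\}^{1/\ell}$, consider the scene $\operatorname{sgn}\phi_\beta$ with

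$$
\phi_\beta(x)=x_2-h-c\,\ell^\alpha\sum_{j=0}^{1/\ell-1}\beta_j\,\psi(x_1/\ell-j).
$$

For small $c$, its image $s_\beta$ belongs to $\mathcal C^\alpha$. Since $\sigma\le1$ implies $n\ell^\alpha\le C$, we may also assume that the bumps have height at most $\vartheta/(2n)$.

It follows that $s_\beta=s_0+\sum_j\beta_jv_j$, where the $v_j$ have disjoint supports. Each $v_j$ has $n\ell$ nonzero entries. They are of order at most $n\ell^\alpha$, and at least half of them are of exactly this order. Thus

$$
|v_j|^2\asymp n^3\ell^{2\alpha+1}\asymp\sigma^2 .
$$

Under the uniform prior on $\beta$, denoising splits into $1/\ell$ independent two-point Gaussian problems, each with Bayes risk at least $c\sigma^2$. Every denoiser therefore has worst-case risk at least $c\,\sigma^2D$. ∎

## Appendix B: Non-Universality Does Not Imply a Loss

Suppose that the signals have the form $(s,0)\in\mathbb R^d\times\mathbb R^N$, and let $G\in\mathbb R^{d\times N}$ have rank $d$. Consider the weighted $\ell_1$-norm

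$$
g(s,w)=\|w/\delta\|_{\ell_1}+\mu\,\|s-Gw/\delta\|_{\ell_1}.
$$

With $z=w/\delta$, the denoising objective for the data $(y,y')$ is

$$
\tfrac12|y-s|^2+\tfrac12|y'-\delta z|^2+\|z\|_{\ell_1}+\mu\,\|s-Gz\|_{\ell_1}.
$$

For large $\mu$, the minimum over $z$ of the last two terms is $\|s\|_{1,G}$. As $\delta\to0$, the optimal $z$ stays bounded, so the output tends to $(\operatorname{prox}_{\|\cdot\|_{1,G}}(y),0)$.

A weighted $\ell_1$-norm can thus imitate any synthesis denoiser by storing the code in unused directions of its output. This is why condition (4.2) and Lemmas 4.4 and 4.5 must control the reconstructions $m_\theta$, and not only the true images.
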